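\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\title{Dense super resolution is Lipschitz continuous\\ above dimension two}
\author{Claude}
\date{Autonomous unpublished manuscript}

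\begin{document}
\maketitle

\section*{Abstract}
The known Lipschitz estimates for recovering a discrete measure from its trigonometric moments, uniformly in the number of nodes, assume that the nodes are separated. In dense localisation microscopy, nearly every emitter violates this assumption. We determine when such an estimate holds without separation. The nodes form a Poisson process on the $d$-dimensional torus, of any density at which there are fewer parameters than moments. The error is a transport distance at the scale of the diffraction limit, and it includes every node. On a set of probability tending to one, super resolution is uniformly Lipschitz continuous with respect to $L^p$-perturbations of the image if and only if $1/p+2/d<1$. The plane is the critical case: for bounded perturbations, every H\"older exponent below one holds and the exponent one fails. As consequences, the Wasserstein estimate of Hockmann and Kunis holds without separation for $d\geq3$, and convolutional networks whose size does not depend on the field of view attain these rates.

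\medskip
\noindent\textit{Key words and phrases}: super resolution, Wasserstein metric, Poisson process, Hermite interpolation, stability analysis.

\medskip
\noindent\textit{2020 AMS Mathematics Subject Classification}: 65T40, 42B05, 49Q22, 60G55.

\section{Introduction}
The neural networks of \cite{Nehme,Speiser} localise fluorescent molecules in frames so crowded that the images of the emitters overlap. Such a frame is modelled by a discrete measure $\mu$ on the torus $\T^d=(\R/\Z)^d$, of which one observes the \emph{trigonometric moments}
\begin{align*}
\hat\mu(k)=\sum_{t\in Y}c_t\,e^{-2\pi i kt},\qquad k\in\cB=\{k\in\Z^d:\|k\|_2\le N\},\qquad\text{where }\mu=\sum_{t\in Y}c_t\delta_t .
\end{align*}
The points of $Y$ are the \emph{nodes} and the numbers $c_t$ are the \emph{weights}. The length $1/N$ is the diffraction limit, so a large $N$ means a large field of view.

Hockmann and Kunis \cite{HK21} asked whether a network can represent the inverse $\hat\mu\mapsto\mu$, called the \emph{Prony-map}, and for this purpose they studied its regularity. Building on work of Diederichs \cite{Die}, they proved
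\begin{align}\label{eq:HK}
W_1(\mu_1,\mu_2)\le 2.3\,\|\hat\mu_1-\hat\mu_2\|_2
\end{align}
for measures whose nodes are separated by $2\sqrt d/N$. Later work relates well-conditioning to the Rayleigh distance, which is about $1.22/N$ in the plane \cite{CM,HK23,Hock}.

Molecules, however, switch on independently. Among $\rho N^2$ independent uniform nodes in the plane, a fraction of about $1-e^{-4.7\rho}$ has a neighbour within the Rayleigh distance. This is $99\%$ for $\rho=1$. Moreover, arbitrarily tight clusters of arbitrarily many nodes occur as $N$ grows. The question relevant to dense microscopy is therefore whether the Prony-map is Lipschitz continuous on typical measures, with a constant independent of $N$.

Our main result, Theorem~\ref{thm:main}, answers this question. Consider about $\rho N^d$ random nodes with random real weights. There are fewer parameters than moments if $\rho<\rho_d=\omega_d/(d+1)$, where $\omega_d$ is the volume of the unit ball. For every such $\rho$, we find a class of measures of probability $1-o(1)$ on which
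\begin{align*}
\|\mu_1-\mu_2\|_\flat\le L\,\|\hat\mu_1-\hat\mu_2\|_{(p)},\qquad\text{provided that}\quad \frac1p+\frac2d<1 .
\end{align*}
The left-hand side is a transport distance which counts displacements in units of $1/N$. The right-hand side is the $L^p$-distance of the images. Theorem~\ref{thm:sharp} shows that the condition on $p$ and $d$ is necessary and that $\rho_d$ cannot be increased. In particular, white noise of level $\sigma$ allows a mean error per emitter of $O(\sigma)$ for $d\geq3$ and of $O(\sigma^{1-\eps})$ for $d=2$. These exponents do not deteriorate as $\rho$ approaches $\rho_d$.

The value $\rho_d$ is what algebraic geometry suggests. Generic identifiability up to the parameter count is known in great generality \cite{AH,MM,BC}, but those results give no control of the condition as the number of nodes grows. Our contribution is the uniform estimate and the exact range in which it is Lipschitz.

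The proof has three steps. First, a zero-one law and a counting argument show that two typical measures with similar images have most of their nodes in close pairs. Second, we show that every sparse subset of a random node set has Lagrange polynomials which, on an exponential scale, are no more likely to be large than those of a single close pair. This step needs $d\geq2$ and produces the sharp exponent. Third, products of such polynomials interpolate Lipschitz functions on the union of both node sets, however the two sets interlace.

Section~\ref{sec:prelim} introduces the model and reviews known estimates. Section~\ref{sec:main} states the theorems, proves a local and then the global estimate, and turns to networks at the end. Three proofs are deferred to the appendix.

\section{Preliminaries and known stability results}\label{sec:prelim}
We write $|x|$ for the Euclidean norm and $B_r$ for the closed ball of radius $r$ around the origin. Lipschitz constants refer to the Euclidean distance unless stated otherwise.

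\begin{Def}[Random measures]
Fix a bounded probability density on $[-1,1]$. The \emph{random measure of density $\rho>0$} is $\mu=\sum_{t\in Y}c_t\delta_t$, where $Y$ is a Poisson process on $\T^d$ of intensity $\rho N^d$ and the weights are drawn independently from the fixed density.
\end{Def}

The weights may be positive or signed, and they need not be bounded away from zero.

\begin{Def}[Distances]
For a real measure $\lambda$ on $\T^d$, a vector $v=(v_k)_{k\in\cB}$ and $1<p\le\infty$, let
\begin{align*}
\|\lambda\|_\flat&=\sup\Big\{\int\phi\,d\lambda:\ \|\phi\|_\infty\le1,\ \Lip(\phi)\le N\Big\},\\
\|v\|_{(p)}&=\inf\big\{\|g\|_{L^p(\T^d)}:\ \hat g(k)=v_k\text{ for all }k\in\cB\big\}.
\end{align*}
As in \cite{HK21}, the distance $W_1(\mu_1,\mu_2)$ of two measures of total mass one is the supremum of $|\int\phi\,d(\mu_1-\mu_2)|$ over all real $\phi$ which are $1$-Lipschitz for the maximum norm.
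\end{Def}

Moving a unit mass by $s/N$, or changing a weight by $s$, costs $s$ in the norm $\|\cdot\|_\flat$ when $s$ is small. Hence $N^{-d}\|\mu_1-\mu_2\|_\flat$ is a mean error per emitter. The norm $\|\hat\lambda\|_{(p)}$ is at most the $L^p$-norm of the low-pass image $\sum_{k\in\cB}\hat\lambda(k)e^{2\pi ikt}$, and $\|v\|_{(2)}=\|v\|_2$.

\begin{Thm}[Separated nodes, cf.\ \cite{HK21}]
Let $d\geq2$. If $\mu_1,\mu_2$ are discrete measures of total mass one, each with nodes separated by $2\sqrt d/N$ in the maximum norm, then \eqref{eq:HK} holds.
\end{Thm}

In the plane, this admits at most $N^2/8$ nodes, whereas $\rho_2=\pi/3$.

\begin{Rem}\label{rem:known}
\begin{itemize}
\item[1)] Without separation, moments determine a probability measure with $M$ atoms with the worst-case H\"older exponent $1/(2M-1)$ in $W_1$, see \cite{WY,DWYZ}. This exponent degenerates as $M$ grows.
\item[2)] Multivariate Vandermonde matrices with clustered nodes are treated in \cite{KN,Li,DB}. These works assume well-separated clusters or, as in \cite{Li}, at most $m$ nodes in every ball of radius $Cm/N$. For $d\geq2$ and large $N$, a Poisson process of fixed density violates the latter condition for every $m$.
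\item[3)] Two nodes at distance $s/N$ can be perturbed so that the image changes by order $s^3$ and the measure by order $s$, cf.\ \cite{BGY}. Such a pair has condition number $s^{-2}$ and occurs with frequency $s^d$. One can therefore only hope for local condition numbers with finite moments of order less than $d/2$. We will show that all these moments are indeed finite.
\end{itemize}
\end{Rem}

\section{Main results}\label{sec:main}

\begin{Thm}[Global Lipschitz]\label{thm:main}
Let $d\geq2$ and $0<\rho<\rho_d$. Let $1<p\le\infty$ and $0<\theta\le1$ satisfy $\theta\,(1/p+2/d)<1$. Then there are a constant $L$ independent of $N$ and sets $\cG_N$ of measures with $\PP(\mu\in\cG_N)\to1$ such that
\begin{align}\label{eq:main}
N^{-d}\|\mu_1-\mu_2\|_\flat\le L\,\big(N^{-d}\|\hat\mu_1-\hat\mu_2\|_{(p)}\big)^\theta\qquad\text{for all }\mu_1,\mu_2\in\cG_N .
\end{align}
In particular, one can take $\theta=1$ if $d\geq3$ and $p>d/(d-2)$. For $d=2$, every $\theta<1$ is admissible if $p$ is large enough.
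\end{Thm}

\begin{Thm}[Sharpness]\label{thm:sharp}
Let $d\geq1$ and let $\cG_N$ be any measurable sets of measures. Each of the following conditions implies $\PP(\mu\in\cG_N)\to0$:
\begin{itemize}
\item[(i)] $1/p+2/d\geq1$, and \eqref{eq:main} holds with $\theta=1$ and $L$ independent of $N$;
\item[(ii)] $\rho>\rho_d$, and $\mu\mapsto(\hat\mu(k))_{k\in\cB}$ is injective on $\cG_N$.
\end{itemize}
\end{Thm}
\begin{proof}See the appendix.\end{proof}

Thus the Prony-map is Lipschitz continuous for bounded perturbations exactly if $d\geq3$, and for $\ell^2$-perturbations of the moments exactly if $d\geq5$.

From now on we use the variable $x=Nt$. A measure on $\T^d$ then becomes an $N\Z^d$-periodic measure on $\R^d$ with the same weights. Inside any cube of side at most $N$, the node set $X$ of $\mu$ is a Poisson process of intensity $\rho$. In Subsections \ref{sub:hermite}--\ref{sub:lagrange} we work with a Poisson process on all of $\R^d$.

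Fix a rational $b\in(0,1)$ with $(d+1)\rho<\omega_db^d$. Let $\cP$ be the space of bounded smooth real functions whose spectrum, i.e.\ the support of the Fourier transform, lies in $B_b$. Fix an even Schwartz function $h$ with $0\le\hat h\le1$, $\hat h=1$ near $B_b$, and $\hat h=0$ outside $B_1$. Then $f=f*h$ for all $f\in\cP$. We write
\begin{align*}
Jf=(f,\nabla f),\qquad w(x)=(1+|x|)^{-d-1},\qquad Q_R=[-R,R)^d,\qquad V=(2R)^d\quad(R\in\N).
\end{align*}
The cubes $z+[0,1)^d$, $z\in\Z^d$, are called \emph{cells}. Constants $C,c>0$ never depend on $R$ or $N$.

Events indexed by $R$ hold \emph{overwhelmingly} if they fail with probability at most $Ce^{-cR^d}$. Suppose that one rule attaches to each cell a random variable which has exponential moments and depends only on $\mu$ within a bounded distance. Then its mean over the cells of $Q_R$ is overwhelmingly within any fixed tolerance of its expectation. This follows from Chernoff's bound after splitting the cells into finitely many classes of independent ones.

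\subsection{Hermite interpolation at random nodes}\label{sub:hermite}
The first lemma combines a dimension count in the manner of Landau \cite{Lan} with Kolmogorov's zero-one law. The use of an invariant subspace parallels the algebraic argument in \cite{BC}.

\begin{Lem}\label{lem:hermite}
Almost surely, for every $z\in\R^d$ and $v\in\R^{d+1}$ there is a Schwartz function $f\in\cP$ with $Jf(z)=v$ and $Jf=0$ on $X\setminus\{z\}$.
\end{Lem}
\begin{proof}
Choose $b_0<b$ with $(d+1)\rho<\omega_db_0^d$ and let $E_x(\xi)=e^{-2\pi ix\xi}\in L^2(B_{b_0})$. For $S\subset\R^d$, let $\cT(S)$ be the closed span of $E_x,\xi_1E_x,\dots,\xi_dE_x$, $x\in S$, and let $P_S$ be the orthogonal projection onto it. A function $f_0(x)=\langle F,E_x\rangle$ satisfies $Jf_0=0$ on $S$ if and only if $F\perp\cT(S)$.

For finite $S$, Plancherel's theorem gives $\int\|P_SE_z\|^2dz=\dim\cT(S)\le(d+1)|S|$. The set $X\cap B_{R+r}$ contains $X\cap(z+B_r)$ whenever $|z|\le R$. Stationarity therefore yields
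\begin{align*}
\omega_dR^d\ \EE\|P_{X\cap B_r}E_0\|^2\le(d+1)\rho\,\omega_d(R+r)^d .
\end{align*}
Letting $R\to\infty$ and then $r\to\infty$, we obtain $\EE\|P_XE_0\|^2\le(d+1)\rho<\|E_0\|^2$. So $\cT(X)$ is a proper subspace with positive probability.

Consider $\cT_\infty=\bigcap_r\cT(X\setminus B_r)$. The matrix entries of the projection onto $\cT_\infty$ in a fixed orthonormal basis are tail variables. Hence $\cT_\infty$ almost surely equals a deterministic subspace $\cT_*$. This subspace is proper, and stationarity gives $E_z\cT_*=\cT_*$ for all $z$. Take $F\neq0$ orthogonal to $\cT_*$. For $G\in\cT_*$, the Fourier transform of $G\bar F$ vanishes, so $G$ vanishes on a set of positive measure. No nonzero element of $\cT(\{z\})$ does so. Thus $\cT(\{z\})\cap\cT_*=\{0\}$ for every $z$.

Since $\cT(\{z\})$ has finite dimension, $\cT(\{z\})\cap\cT(X\setminus B_r)=\{0\}$ for some $r>|z|$. Consequently we can prescribe $Jf_0(z)$ arbitrarily while keeping $Jf_0=0$ on $X\setminus B_r$. Multiply $f_0$ by the product of $|x-x'|^2$ over the nodes $x'\neq z$ in $B_r$, and by a Schwartz function with spectrum in $B_{b-b_0}$ which does not vanish at $z$. The jet of the product at $z$ is still arbitrary, and its real part has the required properties.
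\end{proof}

\begin{Def}[Free points and good nodes]
Let $K\geq1$ and $1\le T\le\infty$. A point $z\in\R^d$ is \emph{$(K,T)$-free} if there are $f_{z,0},\dots,f_{z,d}\in\cP$ such that
\begin{itemize}
\item[(i)] $|f_{z,i}(x)|\le Kw(x-z)$ for all $x$,
\item[(ii)] the vectors $Jf_{z,i}(z)$ form the standard basis of $\R^{d+1}$,
\item[(iii)] $Jf_{z,i}(x)=0$ for all $x\in X$ with $0<|x-z|<T$.
\end{itemize}
A node is \emph{$(K,T)$-good} if it is $(K,T)$-free, its distance from the other nodes is at least $1/K$, and its weight has modulus at least $1/K$.\footnote{The functions in $\cP$ satisfying (i) form a compact set under locally uniform convergence, so freeness is a Borel condition on $(z,X)$. Events obtained by quantifying over finitely many real parameters are measurable for the completed probability measure.}
\end{Def}

By Lemma~\ref{lem:hermite}, almost surely every point is $(K,\infty)$-free for some $K$. This $K$ is locally bounded on $\R^d\setminus X$, since the jets of the functions chosen at $z\notin X$ remain independent near $z$. By compactness and dominated convergence, for each $\eps>0$ and as $K\to\infty$,
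\begin{align}
\PP\big(\text{a given cell contains a point $z$ with $\dist(z,X)\geq\eps$ which is not $(K,\infty)$-free}\big)&\to0,\label{eq:free}\\
\EE\,\#\{\text{nodes in a given cell which are not $(K,\infty)$-good}\}&\to0.\label{eq:good}
\end{align}
Both quantities can only decrease if $\infty$ is replaced by a finite $T$.

\begin{Lem}\label{lem:interp}
For every $K_1$ there is $T_1\geq1$ such that for every $K_2$ there are finite $T,K$ with the following property. Let $G$ be a finite set of $(K_2,T)$-good nodes, and let $Z\subset\R^d\setminus X$ be a finite $T_1$-separated set of $(K_1,T)$-free points. Then for all data $v_z\in[-1,1]^{d+1}$, $z\in G\cup Z$, there is $f\in\cP$ with $Jf(z)=v_z$ and $\|f\|_\infty\le K$.
\end{Lem}
\begin{proof}See the appendix.\end{proof}

It will be essential that $T_1$ does not depend on $K_2$.

\subsection{Matching of the nodes}
If a competing measure with a similar image had many atoms away from $X$, then $\mu$ could be described by fewer real numbers than it has parameters. The next proof makes this precise. Counting of this kind is familiar from analog compression \cite{WV}.

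\begin{Lem}\label{lem:match}
For all $\eta,\eps\in(0,1)$ there is $\delta>0$ such that the following holds overwhelmingly. Let $\nu$ be any discrete measure on $Q_R$ with at most $(\rho+\delta)V$ atoms, weights in $[-1,1]$, and
\begin{align*}
\|h*(\mu|_{Q_R}-\nu)\|_{L^1(\R^d)}\le\delta V .
\end{align*}
Then at most $\eta V$ cells contain an atom of $\nu$ at distance at least $\eps$ from $X$.
\end{Lem}
\begin{proof}
Choose $K_1$ such that the probability in \eqref{eq:free}, for the distance $\eps/2$, is at most $\eta/4$. Take $T_1$ from Lemma~\ref{lem:interp}. There is $\beta>0$ such that any family of at least $\eta V/2$ cells contains $m=\lceil\beta V\rceil$ cells with mutual distances at least $T_1$. Put $\alpha=\beta/(4d+4)$. Choose $K_2$ such that the expectation in \eqref{eq:good} is at most $\alpha/2$, and take $T,K$ from Lemma~\ref{lem:interp}. The following event $\mathcal E$ holds overwhelmingly:
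\begin{itemize}
\item $Q_R$ contains at most $2\rho V$ nodes, and at least $(\rho-\alpha)V$ of them are $(K_2,T)$-good;
\item at most $\eta V/2$ cells of $Q_R$ contain a point at distance at least $\eps/2$ from $X$ which is not $(K_1,T)$-free.
\end{itemize}
Let $1/\delta\in\N$ and $\delta\le\min\{\alpha,\eps/(2\sqrt d)\}$. The constants $C$ below do not depend on $\delta$.

Suppose that $\mathcal E$ holds and that some $\nu$ violates the conclusion. Round its nodes down to $\delta\Z^d$, which keeps them in their cells. Among the rounded nodes there is a $T_1$-separated set $Z$ of $m$ points which are $(K_1,T)$-free and not in $X$. Remove these $m$ atoms, round the other weights to $\delta\Z$, and call the result $\nu_0$. Then
\begin{align}\label{eq:code}
\|h*(\mu|_{Q_R}-\nu_0-\zeta)\|_{L^1}\le C\delta V\qquad\text{for some measure $\zeta$ on $Z$.}
\end{align}
The set $Z$ is chosen among $V\delta^{-d}$ points. The measure $\nu_0$ is given by a multiset of at most $(\rho+\alpha)V-m$ atoms, chosen among at most $3V\delta^{-d-1}$. Using $u^n/n!\le e^u$, we bound the number of pairs $(Z,\nu_0)$ by
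\begin{align}\label{eq:count}
C^V\delta^{\,m-(d+1)(\rho+\alpha)V}.
\end{align}

Fix one pair. We bound the probability that $\mathcal E$ holds, $Z$ has the above properties, and \eqref{eq:code} holds. Condition on $\mu$ outside $Q_R$ and on the number $n\le2\rho V$ of nodes inside. The parameters $u_j=(x_j,c_j)$, $j\le n$, are then independent with density at most $C/V$. Fix the index set $I$ of the good nodes, for which there are at most $2^n$ choices, and condition on $u_j$ for $j\notin I$. Divide $Q_R\times[-1,1]$ into boxes of a small side $r$, and fix the box of $u_j$ for each $j\in I$. There are $(2Vr^{-d-1})^{|I|}$ such choices.

Let $u=(u_j)_{j\in I}$ and $\tilde u$ be two outcomes in these boxes for which the event occurs, and let $\mu,\tilde\mu$ be the corresponding measures. Lemma~\ref{lem:interp} gives $f\in\cP$ with $\|f\|_\infty\le K$, $f=0$ on $Z$, and
\begin{align*}
f(x_j)=\sgn(\tilde c_j-c_j),\qquad\partial_if(x_j)=\sgn\big(\tilde c_j(\tilde x_j-x_j)_i\big),\qquad j\in I .
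\end{align*}
The second derivatives of $f$ are bounded by $CK$, and $|\tilde c_j|\geq1/K_2$. If $r$ is small in terms of $K$ and $K_2$, then Taylor's formula, the identity $f=f*h$, and \eqref{eq:code} give
\begin{align*}
\frac{\|\tilde u-u\|_1}{2K_2}\le\sum_{j\in I}\Big[(\tilde c_j-c_j)f(x_j)+\tilde c_j\big(f(\tilde x_j)-f(x_j)\big)\Big]=\int f\,d(\tilde\mu-\mu)\le C\delta V .
\end{align*}
So these outcomes lie in an $\ell^1$-ball of radius $C\delta V$ in dimension $l=(d+1)|I|$. Its volume is $(2C\delta V)^l/l!\le e^{2CV}\delta^l$. We multiply by the density bound $(C/V)^{|I|}$ and sum over the boxes and over $I$. The probability for the fixed pair is then at most $C^V\delta^{(d+1)(\rho-\alpha)V}$.

Together with \eqref{eq:count}, the total probability is at most $C^V\delta^{m-2(d+1)\alpha V}\le(C\delta^{\beta/2})^V$. This is at most $e^{-V}$ for small $\delta$.
\end{proof}

\subsection{Lagrange polynomials for sparse subsets}\label{sub:lagrange}
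Lemma~\ref{lem:match} leaves a small fraction of the nodes unmatched, and which ones are left depends on the competitor. We therefore need an estimate for all sparse subsets at once. It relies on the Remez inequality of Brudnyi and Ganzburg \cite{BG}. For a cube $Q\subset\R^d$, a subset $S\subset Q$ of positive Lebesgue measure $|S|$, and a polynomial $P$ of total degree at most $D$, it states that
\begin{align}\label{eq:remez}
\sup_Q|P|\le\big(4d\,|Q|/|S|\big)^D\sup_S|P| .
\end{align}

\begin{Lem}\label{lem:sparse}
Let $d\geq2$, $\gamma>0$ and $0<q<d$. There is $\eta\in(0,1)$ such that the following holds with probability at least $1-Ce^{-q\gamma R}$. For every $A\subset X\cap Q_R$ with $|A|\le\eta V$ and every $x\in A$ there is a real polynomial $\ell$ with
\begin{align*}
\ell(x)=1,\qquad\ell=0\text{ on }A\setminus\{x\},\qquad\deg\ell\le\gamma R,\qquad\sup_{Q_R}|\ell|\le e^{\gamma R}.
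\end{align*}
\end{Lem}
\begin{proof}
We may assume that $R$ is large. Since $d\geq2$, we may also condition on a number $n\le2\rho V$ of nodes in $Q_R$. After scaling, these nodes are independent and uniform in $[-1,1]^d$. In the first three steps, $C$ depends only on $d$ and $\rho$.

\emph{Step 1: volumes.} For $m\geq1$, let $D_m\le Cm^{1/d}$ be the least degree for which the space $\Pi_m$ of real polynomials of at most that degree has dimension greater than $m$. Equip $\Pi_m$ with the $L^2$-norm of the uniform distribution. Let $k_x$ be its reproducing kernel and put $e_x=k_x/\|k_x\|$. A polynomial of norm one is bounded by $\sqrt2$ on half of the cube, so \eqref{eq:remez} gives $1\le\|k_x\|\le e^{CD_m}$.

Let $U\subset\Pi_m$ have dimension at most $m$, and pick $P\perp U$ of norm one. Then $\dist(e_x,U)\geq|P(x)|/\|k_x\|$. For uniform $x$, inequality \eqref{eq:remez} gives $\PP(|P(x)|\le t)\le4d\,t^{1/D_m}$. Hence
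\begin{align*}
\EE\,\dist(e_x,U)^{-1/(2D_m)}\le C .
\end{align*}
For a set $S$ of nodes, let $\vol_m(S)\le1$ be the volume of the parallelepiped spanned by the vectors $e_x\in\Pi_m$, $x\in S$. It is a product of successive distances. For $m+1$ given nodes, we therefore have $\EE\vol_m(S)^{-1/(2D_m)}\le C^{m+1}$. Apply Markov's inequality at the level $\binom n{m+1}(2C)^{m+1}e^{d\gamma R}$ and sum over all $S$ and $m$. With probability at least $1-e^{-d\gamma R}$, we obtain
\begin{align}\label{eq:vol}
\log\frac1{\vol_m(S)}\le\Lambda_m:=Cm^{1/d}\Big(m\log\frac{CV}m+\gamma R\Big)\qquad\text{for all $m\geq1$ and all $S$ with $|S|=m+1$.}
\end{align}

\emph{Step 2: vanishing on half of a set.} Assume \eqref{eq:vol}. Let $S$ consist of $x$ and $m$ further nodes, and put $t=e^{-2\Lambda_m/m}$. As long as some $e_{x'}$, $x'\neq x$, has distance less than $t$ from the span of all other remaining vectors, delete $x'$. Each deletion multiplies $\vol_m$ by more than $1/t$. Since $\vol_m\le1$, at most $m/2$ nodes are deleted.

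Let $S'$ be the set of remaining nodes other than $x$. Every vector $v=e_x-\sum_{x'\in S'}\beta_{x'}e_{x'}$ satisfies $\|v\|\geq t|\beta_{x'}|$ for all $x'\in S'$. Thus $1\le\|v\|+\sum|\beta_{x'}|\le(2m/t)\|v\|$. So there is $P\in\Pi_m$ of norm one which vanishes on $S'$ and has $P(x)\geq t/(2m)$. On the cube, it satisfies
\begin{align*}
\log\sup|P/P(x)|\le Cm^{1/d}\log(CV/m)+C\gamma R\,m^{1/d-1}.
\end{align*}

\emph{Step 3: iteration.} Fix an integer $k\geq1$. If $A\setminus\{x\}$ has more than $k$ elements, apply Step 2 to $A$. Then apply it to $x$ and the deleted nodes, and continue until at most $k$ nodes other than $x$ are left. The successive values of $m$ lie in $(k,\eta V]$ and at least halve in each round. We use $\log(CV/m)\le C(V/m)^{1/(2d)}$ and, because $d\geq2$, $m^{1/d-1}\le m^{-1/2}$. The product $\ell_0$ of the polynomials $P/P(x)$ then satisfies
\begin{align*}
\deg\ell_0\le C\eta^{1/d}R,\qquad\log\sup|\ell_0|\le C\eta^{1/(2d)}R+Ck^{-1/2}\gamma R .
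\end{align*}
Choose $q'<d$ and $\eps\in(0,1)$ with $q'(1-\eps)>q$. For large $k$ and small $\eta$, the two bounds are at most $\gamma R/2$ and $\eps\gamma R$, respectively.

\emph{Step 4: the last $k$ nodes.} For each node $x'$ that is left, multiply $\ell_0$ by $\langle\,\cdot-x',x-x'\rangle/|x-x'|^2$. This factor is bounded by $2\sqrt d/|x-x'|$, whose moment of order $q'$ is bounded uniformly in $x$. Hence the probability that the product of these bounds exceeds $e^{(1-\eps)\gamma R}$ for some node $x$ and some set of at most $k$ other nodes is at most $CV^{k+1}e^{-q'(1-\eps)\gamma R}\le Ce^{-q\gamma R}$.
\end{proof}

\subsection{Local results}
We return to periodic measures. Let $d\geq2$ and $0<a<d/2$. Fix $q\in(2a,d)$ and $\gamma=(1-b)/(10\sqrt d)$, and choose further constants in this order:
\begin{itemize}
\item $\eta$ from Lemma~\ref{lem:sparse}, and $K_2$ such that the expectation in \eqref{eq:good} is at most $\eta/8$;
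\item $T$ and $K$ from Lemma~\ref{lem:interp} with $K_1=1$, and $\eps=\min\{1/(2K_2),1/(40K)\}$;
\item $\delta\le\eta/4$ from Lemma~\ref{lem:match} applied to $\eta/(4n_0)$ and $\eps$, where $n_0$ bounds the number of $1/K_2$-separated points in a cell.
\end{itemize}

\begin{Def}[Regular sites]
A site $z\in\Z^d$ is \emph{$R$-regular} for $\mu$ if the following hold after translating $z$ to the origin:
\begin{itemize}
\item[(i)] $Q_R$ contains at most $(\rho+\delta)V$ nodes, and at least $(\rho-\eta/4)V$ of them are $(K_2,T)$-good;
\item[(ii)] at most $\delta V/(8\|h\|_{L^1})$ nodes lie within distance $\sqrt R$ of $\partial Q_R$;
\item[(iii)] the conclusions of Lemmas~\ref{lem:match} and~\ref{lem:sparse} hold with the above constants.
\end{itemize}
We call $\mu$ \emph{admissible} if every site is $\lfloor\sqrt N\rfloor$-regular. For admissible $\mu$ and a large constant $R_0$, let $R_\mu(z)$ be the least integer $R\geq R_0$ such that $z$ is $R'$-regular for all integers $R'\in[R,\sqrt N]$.
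\end{Def}

Regularity depends only on $\mu$ within distance $C(R+T)$ of $z$. Since $d\geq2$, the preceding lemmas give, for large $N$,
\begin{align}\label{eq:regular}
\PP(z\text{ is not $R$-regular})\le Ce^{-q\gamma R},\qquad R\le\sqrt N .
\end{align}

An \emph{image} of a periodic measure $\lambda$ is a locally integrable $N\Z^d$-periodic function $y$ such that $\int_{[0,N)^d}y(x)e^{-2\pi ikx/N}dx=\hat\lambda(k)$ for all $k\in\cB$. With this notion,
\begin{align}\label{eq:scaling}
\|\hat\lambda\|_{(p)}=\inf_y N^{d-d/p}\|y\|_{L^p([0,N)^d)}.
\end{align}
By Poisson's summation formula, $\int f\,d\lambda=\int fy\,dx$ whenever $f$ is continuous, $|f|\le Cw$, and $f$ has spectrum in $B_1$. We define the local error and the local residual by
\begin{align*}
E(z)=\sup\Big\{\int\phi\,d\lambda:\ \supp\phi\subset z+[-1,1]^d,\ \Lip(\phi)\le1\Big\},\qquad r(z)=\int w(x-z)|y(x)|\,dx .
\end{align*}
Let $\Gamma=\{0,\dots,N-1\}^d$. The integer translates of $\prod_i(1-|x_i|)_+$ form a partition of unity, and therefore
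\begin{align}\label{eq:partition}
\|\lambda\|_\flat\le C\sum_{z\in\Gamma}E(z),\qquad\quad\Big|\int\psi\,d\lambda\Big|\le C\sum_{z\in\Z^d}w(z)E(z)\quad\text{if }|\psi|+|\nabla\psi|\le w .
\end{align}

\begin{Thm}[Local Lipschitz]\label{thm:local}
There are constants $R_0$ and $C_0$ with the following property. Let $\mu_1,\mu_2$ be admissible, let $0<|\tau|\le1$, and let $y$ be an image of $\lambda=\tau\mu_1-\mu_2$. Then for $z\in\Z^d$ and $R=\max\{R_{\mu_1}(z),R_{\mu_2}(z)\}$,
\begin{align*}
E(z)\le R^{C_0}e^{2\gamma R}\,r(z)+e^{-\gamma R/3}\sum_{u\in\Z^d}w(u)E(z+u).
\end{align*}
\end{Thm}
\begin{proof}
Let $z=0$ and denote the node sets by $X_1,X_2$. We repeatedly use that $R\geq R_0$ is large. Since $h*\lambda=h*y$, we have $\int_{Q_R}|h*\lambda|\le CR^{2d+1}r(0)$. If this integral exceeds $\delta V/2$, the claim follows from the trivial bound $E(0)\le2(\rho+\delta)V$. So assume that it is at most $\delta V/2$.

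\emph{Step 1: pairing the nodes.} A node $x$ contributes at most $\int_{|v|\geq\dist(x,\partial Q_R)}|h(v)|\,dv$ to the $L^1$-norm of $h*(\lambda|_{Q_R})-1_{Q_R}(h*\lambda)$. By (ii), the nodes within distance $\sqrt R$ of $\partial Q_R$ contribute at most $\delta V/4$ in total. By (i) and admissibility, $Q_{R'}$ contains at most $CR'^d$ nodes for every $R'\geq R$. As $h$ decays rapidly, the other nodes contribute $O(1)$. Hence $\|h*(\lambda|_{Q_R})\|_{L^1}\le\delta V$.

Apply the conclusion of Lemma~\ref{lem:match} for $\mu_2$ to $\nu=\tau\mu_1|_{Q_R}$. All but $\eta V/4$ good nodes $x\in X_1\cap Q_R$ have a partner $x'\in X_2$ with $|x-x'|<\eps$. Different good nodes have different partners. Discard the $O(R^{d-1})$ pairs with $|x|\le\sqrt R$ or $\dist(x,\partial Q_R)\le1$. Let $A_1\subset X_1\cap Q_R$ and $A_2\subset X_2\cap Q_R$ be the sets of nodes which are now unpaired. By (i),
\begin{align*}
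|A_1|,\ |A_2|\le(\delta+\eta/2)V+O(R^{d-1})\le\eta V .
\end{align*}

\emph{Step 2: a factor vanishing on the pairs.} Prescribe on each pair the value $f(x)$ and, if $x'\neq x$, the quotient $(f(x')-f(x))/|x'-x|$, with data in $[-1,1]$. If we replace the quotient by the directional derivative at $x$, Lemma~\ref{lem:interp} gives a solution of norm at most $K$. By Bernstein's inequality, its error in the quotients is at most $2\pi^2K\eps\le1/2$. Iteration gives an exact solution in $\cP$ of norm at most $2K$.

Fix a Schwartz function $g_0\in\cP$ with $g_0\geq1$ on $[-1,1]^d$. Its data on the pairs are at most $1/(4K)$ in modulus, because $|x|>\sqrt R$. Subtracting the solution for these data, we obtain $g\in\cP$ which vanishes on all pairs and satisfies $g\geq1/2$ on $[-1,1]^d$ and $|g|+|\nabla g|\le C$ everywhere.

\emph{Step 3: interpolation on the unpaired nodes.} With $m=\lceil4\gamma R\rceil+1\le5\gamma R$, define the window
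\begin{align*}
W(x)=\prod_{i=1}^d\Big(\frac{\sin(12x_i/R)}{12x_i/R}\Big)^m .
\end{align*}
By the choice of $\gamma$, its spectrum lies in $B_{1-b}$. Moreover, $W\geq1/2$ on $[-1,1]^d$. Let $\phi$ be a test function for $E(0)$, and put $\psi=\phi/(gW)$ on $[-1,1]^d$ and $\psi=0$ elsewhere. Then $\|\psi\|_\infty+\Lip(\psi)\le C$.

Let $\ell_x$, $x\in A_1$, and $\ell'_{x'}$, $x'\in A_2$, be the polynomials from Lemma~\ref{lem:sparse}. In each family, replace one member by one minus the sum of the others. This keeps the interpolation conditions and gives $\sum_x\ell_x\equiv1\equiv\sum_{x'}\ell'_{x'}$. If one of the sets is empty, use the set $\{0\}$ and the polynomial $1$ instead. Let $L_{x,x'}$ be an affine function of slope at most $\Lip(\psi)$ which agrees with $\psi$ at $x$ and $x'$. Then
\begin{align*}
P=\sum_{x\in A_1}\sum_{x'\in A_2}\ell_x\,\ell'_{x'}\,L_{x,x'}
\end{align*}
agrees with $\psi$ on $A_1\cup A_2$. Indeed, $P(x)=\psi(x)\sum_{x'}\ell'_{x'}(x)=\psi(x)$ for $x\in A_1$, and likewise on $A_2$. No matter how close the two sets are to each other, we have $\deg P\le3\gamma R$ and $\sup_{Q_R}|P|\le R^Ce^{2\gamma R}$.

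\emph{Step 4: testing.} The function $f=gWP$ has spectrum in $B_1$ and agrees with $\phi$ at all nodes of $X_1\cup X_2$ in $Q_R$. Let $t=\|x\|_\infty/R\geq1/2$. The polynomial inequalities of Chebyshev and Markov give $|P(x)|+|\nabla P(x)|\le R^Ce^{2\gamma R}(4t)^{3\gamma R}$. The window satisfies $|W(x)|+|\nabla W(x)|\le C(12t)^{-4\gamma R}$. Therefore
\begin{align*}
|f(x)|+|\nabla f(x)|\le R^Ce^{-\gamma R}(12t)^{-\gamma R}\le e^{-\gamma R/2}w(x)\qquad\text{for }\|x\|_\infty\geq R/2 .
\end{align*}
It follows that $|f|\le R^{C_0}e^{2\gamma R}w$ on all of $\R^d$ for a suitable $C_0$. Let $\chi$ be a $1$-Lipschitz function with values in $[0,1]$ which is $0$ for $\|x\|_\infty\le R/2$ and $1$ for $\|x\|_\infty\geq R$. Then $\phi=f-\chi f$ at every node, so
\begin{align*}
\int\phi\,d\lambda=\int fy\,dx-\int\chi f\,d\lambda .
\end{align*}
The first term is at most $R^{C_0}e^{2\gamma R}r(0)$, and the second is bounded by means of \eqref{eq:partition}.
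\end{proof}

\subsection{Global results}
Enlarge $R_0$ so that $e^{-\gamma R_0/3}\sum_uw(u)\le1/2$. For admissible $\mu$, define the \emph{local condition number}
\begin{align*}
\kappa_\mu(z)=R_\mu(z)^{C_0}e^{2\gamma R_\mu(z)},
\end{align*}
and let $n_\mu(z)$ be the number of nodes in $z+[-1,1]^d$. For a constant $C_1$ and large $N$, let $\cG_N$ be the set of admissible $\mu$ with nonzero total mass and
\begin{align}\label{eq:class}
N^{-d}\sum_{z\in\Gamma}\big(\kappa_\mu(z)^a+e^{n_\mu(z)}\big)\le C_1 .
\end{align}
For the finitely many remaining $N$, let $\cG_N$ be empty.

\begin{Lem}\label{lem:class}
If $C_1$ is large enough, then $\PP(\mu\in\cG_N)\to1$.
\end{Lem}
\begin{proof}
By \eqref{eq:regular} and a union bound, $\mu$ is admissible with probability tending to one. Its total mass is almost surely nonzero unless it has no nodes. The mean of $e^{n_\mu}$ obeys the law of large numbers. Let $\pi_R$ be the fraction of sites which are not $R$-regular. The mean of $\kappa_\mu^a$ is at most
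\begin{align*}
C+C\sum_{R_0\le R\le\sqrt N}R^{aC_0}e^{2a\gamma R}\pi_R .
\end{align*}
By \eqref{eq:regular} and $2a<q$, the expectations of the terms have a summable majorant independent of $N$. For fixed $R$, the finite range of dependence gives $\EE|\pi_R-\EE\pi_R|\to0$. By dominated convergence, the sum differs from its bounded expectation by $o(1)$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $a<d/2$ with $\theta/a+\theta/p<1$, and take the corresponding class $\cG_N$. Let $\mu_1,\mu_2\in\cG_N$ and let $\lambda$ be as in Theorem~\ref{thm:local}. Put $\kappa=\max\{\kappa_{\mu_1},\kappa_{\mu_2}\}$ and $n=n_{\mu_1}+n_{\mu_2}$. Since $E\le n$, the first term in Theorem~\ref{thm:local} may be replaced by $\min\{n(z),\kappa(z)r(z)\}$. Sum over $z\in\Gamma$. By periodicity, the second terms add up to at most $\frac12\sum_\Gamma E$ and can be absorbed on the left. With \eqref{eq:partition} we obtain
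\begin{align}\label{eq:weighted}
\|\lambda\|_\flat\le C\sum_{z\in\Gamma}\min\{n(z),\kappa(z)r(z)\}\le C\sum_{z\in\Gamma}n(z)^{1-\theta}\kappa(z)^\theta r(z)^\theta .
\end{align}
By \eqref{eq:class}, the means over $\Gamma$ of $\kappa^a$ and of every fixed power of $n$ are bounded. Also $\|r\|_{\ell^p(\Gamma)}\le C\|y\|_{L^p([0,N)^d)}$. H\"older's inequality now gives
\begin{align*}
N^{-d}\|\lambda\|_\flat\le C\big(N^{-d/p}\|y\|_{L^p([0,N)^d)}\big)^\theta .
\end{align*}
Set $\tau=1$, take the infimum over $y$, and use \eqref{eq:scaling} and Lemma~\ref{lem:class}.
\end{proof}

The distance $W_1$ gives small displacements $N$ times less weight than $\|\cdot\|_\flat$. For this reason, the original estimate \eqref{eq:HK} survives already for $d\geq3$, with a constant that is asymptotically independent of the density.

\begin{Cor}[Wasserstein distance]
Let $d\geq3$ and $\rho<\rho_d$. There are sets $\cG_N$ with $\PP(\mu\in\cG_N)\to1$ such that, uniformly in $\mu_1,\mu_2\in\cG_N$, the normalised measures $\nu_j=\mu_j/\mu_j(\T^d)$ satisfy
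\begin{align*}
W_1(\nu_1,\nu_2)\le\big(\tfrac14+o(1)\big)\,\|\hat\nu_1-\hat\nu_2\|_2 .
\end{align*}
For $d=2$ and any fixed $\eps>0$, the same holds with the factor $O(N^\eps)$.
\end{Cor}
\begin{proof}
Take $a<\min\{2,d/2\}$. After exchanging the indices if necessary, $\lambda=\nu_1-\nu_2$ is a multiple of $\tau\mu_1-\mu_2$ with $0<|\tau|\le1$. The first inequality in \eqref{eq:weighted}, homogeneity, and $\|\kappa\|_{\ell^2}\le\|\kappa\|_{\ell^a}\le CN^{d/a}$ give
\begin{align*}
\|\lambda\|_\flat\le CN^{d/a-d/2}\|\hat\lambda\|_2 .
\end{align*}
Let $\phi$ be a test function for $W_1$ on $\T^d$. After subtracting a constant, $|\phi|\le1/4$. The function $\phi_0=\phi*N^dh(N\cdot)$ has its frequencies in $\cB$ and $L^2$-norm at most $1/4$. The difference $\phi-\phi_0$ is bounded by $C/N$ and has Lipschitz constant at most $C$. Hence
\begin{align*}
W_1(\nu_1,\nu_2)\le\tfrac14\|\hat\lambda\|_2+\tfrac CN\|\lambda\|_\flat\le\big(\tfrac14+CN^{d/a-d/2-1}\big)\|\hat\lambda\|_2 .
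\end{align*}
For $d\geq3$ we can choose $a>2d/(d+2)$, which makes the exponent negative. For $d=2$ we choose $a$ close to one.
\end{proof}

\subsection{Realisation by convolutional networks}
We come back to the question of expressivity raised in \cite{HK21}. A \emph{convolutional network of stride $H$} treats all blocks $Hu+[0,H)^d$, $u\in\Z^d$, in the same way. It integrates the image against finitely many rapidly decaying filters placed at the block and feeds the results into a ReLU network. The outputs are the weights of Dirac measures at finitely many fixed positions in the block.

\begin{Cor}[Networks]\label{cor:net}
Let $d,\rho,p,\theta$ be as in Theorem~\ref{thm:main}, with $p<\infty$. There is a constant $C$ such that for every $\sigma\in(0,1)$ there is one convolutional network, of some stride $H$, with the following property. Let $N$ be any multiple of $H$. Let the moments of $\mu$ be perturbed by a random vector $e$, possibly dependent on $\mu$, with $\EE\|e\|_{(p)}\le\sigma N^d$. Then the output $\tilde\mu$ of the network satisfies
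\begin{align*}
N^{-d}\,\EE\|\tilde\mu-\mu\|_\flat\le C\sigma^\theta .
\end{align*}
\end{Cor}
\begin{proof}See the appendix.\end{proof}

Gaussian white noise with variance $\sigma^2N^d$ per moment satisfies $\EE\|e\|_{(p)}\le C\sigma N^d$ for every finite $p$. The mean error per emitter is then $O(\sigma)$ for $d\geq3$, the same order as for one isolated emitter, and $O(\sigma^{1-\eps})$ for $d=2$. The size of the network depends on $\sigma$ and $\rho$, but not on $N$. We do not claim a practical bound for it.

\section{Conclusion}
Separation is not needed for the Lipschitz continuity of super resolution on typical measures. For $d\geq2$ and every density below the parameter count, the local condition numbers have finite moments of exactly those orders which close pairs allow. Neither large clusters nor the interaction of distant nodes reduce this range. The resulting criterion is $1/p+2/d<1$.

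Several questions remain open. The constant $L$ comes from a zero-one law and is not explicit, and the density $\rho=\rho_d$ is not covered. In the plane, close pairs suggest the modulus of continuity $\sigma\log(1/\sigma)$ for bounded perturbations. We have proved only that it is $O(\sigma^{1-\eps})$ for every $\eps>0$ and not $O(\sigma)$. For $1/p+2/d>1$, the H\"older exponents in Theorem~\ref{thm:main} are probably not optimal.

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Conditioned on the number $M$ of nodes, the vector of nodes and weights has a density in dimension $(d+1)M$. We identify $\cG_N$ with the corresponding sets of parameter vectors.

(i) Let $1/p+1/p'=1$, so that $2p'\geq d$. Almost every $u\in\cG_N$ has nonzero weights and is a Lebesgue density point of $\cG_N$. At such a point, $\dist(u+tv,\cG_N)=o(t)$ for every direction $v$. So we may divide the Lipschitz inequality by $t$ and pass to the limit. This gives
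\begin{align}\label{eq:tangent}
\Lambda(\phi)\le L\|\hat\Lambda\|_{(p)}
\end{align}
for every functional $\Lambda(\phi)=\sum_jv_j\cdot J\phi(x_j)$ supported on the nodes and every smooth periodic $\phi$ with $|\phi|\le1$ and $|\nabla\phi|\le1$.

Consider the cells of one period which contain exactly two nodes $x_i,x_i'$, both in the concentric cube of half the side length. Let $s_i=|x_i-x_i'|$. For numbers $a_i\geq0$, put
\begin{align*}
\Lambda(\phi)=\sum_ia_i\Big(\phi(x_i')-\phi(x_i)-\tfrac12(x_i'-x_i)\cdot\big(\nabla\phi(x_i)+\nabla\phi(x_i')\big)\Big).
\end{align*}
Each bracket is the error of the trapezoidal rule. It is bounded by $Cs_i^3$ times the third derivatives of $\phi$ on the cell. Convolving $\Lambda$ with a Schwartz function whose Fourier transform equals one on $B_1$ gives an image of $\Lambda$. By \eqref{eq:scaling},
\begin{align*}
\|\hat\Lambda\|_{(p)}\le CN^{d/p'}\|(a_is_i^3)_i\|_{\ell^p}.
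\end{align*}
Let $\phi$ be a sum of smooth radial bumps of height $cs_i$ and radius $s_i/(4\sqrt d)$ centred at the points $x_i'$. For small $c$ it is allowed in \eqref{eq:tangent}, and $\Lambda(\phi)=c\sum_ia_is_i$. Optimising over the $a_i$, we find
\begin{align*}
N^{-d}\sum_is_i^{-2p'}\le(CL)^{p'} .
\end{align*}
The left-hand side is the mean of $N^d$ independent and identically distributed nonnegative variables, one for each cell. Their expectation is infinite because $2p'\geq d$. Hence this inequality holds with probability $o(1)$.

(ii) The moments of real measures span a real space of dimension $|\cB|=(\omega_d+o(1))N^d$. With probability tending to one, $(d+1)M>|\cB|$. For such $M$, the moment map is real analytic, so it has locally constant rank outside a null set. There its fibres have positive dimension. By the rank theorem and Fubini's theorem, a set of positive measure meets some fibre in infinitely many points with distinct nodes and nonzero weights. Each measure has at most $M!$ such parameter vectors. Hence $\cG_N$ is a null set for all these $M$.
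\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
From $f_{z,i}=f_{z,i}*h$ we get $|Jf_{z,i}(x)|\le CK_2w(x-z)$ for $z\in G$, and the same with $K_1$ for $z\in Z$. We seek $f=\sum_{z,i}u_{z,i}f_{z,i}$. With the points of $G$ listed first, the map from $u$ to the jets of $f$ on $G\cup Z$ has the matrix
\begin{align*}
\begin{pmatrix}I&0\\M_{21}&I+M_{22}\end{pmatrix}+\begin{pmatrix}M_{11}&M_{12}\\0&0\end{pmatrix}.
\end{align*}
We use the maximal absolute row sum as matrix norm. Since $Z$ is $T_1$-separated, $\|M_{22}\|\le CK_1T_1^{-d-1}$. This is at most $1/2$ for some $T_1$ depending only on $K_1$ and the fixed function $h$. Since $G$ is $1/K_2$-separated, $\|M_{21}\|\le CK_2^{d+1}$. So the first matrix has an inverse which is bounded independently of $T$, $G$ and $Z$.

By condition (iii) for free points, the second matrix only involves pairs of points at distance at least $T$. Its norm is therefore at most $C(K_1+K_2^{d+1})/T$. For large $T$, the sum of the two matrices has a uniformly bounded inverse. Finally, $\|f\|_\infty\le C(K_1+K_2^{d+1})\|u\|_\infty$.
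\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
Let $H$ be a large integer with $bH\in\N$. In this proof, $C$ is independent of $H$ and $\sigma$. Regard a block $Q$ as a torus. Then $\mu_Q=\mu|_Q$ is a random measure with cut-off frequency $bH$ and density $\rho b^{-d}<\rho_d$. Let $\cG'$ be the class constructed for Theorem~\ref{thm:main} with these parameters. We measure moment vectors of the block in the norm $H^{-d}\|\cdot\|_{(p)}$.

Let $y$ be the observed image. The filters compute the real and imaginary parts of
\begin{align*}
v_k=\int_Qe^{-2\pi ikx/H}(h*y)(x)\,dx,\qquad\|k\|_2\le bH .
\end{align*}
We have $h*y=h*\mu+h*y_e$ for every image $y_e$ of $e$. The exact moments $\hat\mu_Q(k)$ are given by the same integrals with $h*\mu^Q$ in place of $h*y$, where $\mu^Q$ is the periodic extension of $\mu_Q$. Since $\mu$ and $\mu^Q$ agree on $Q$, Minkowski's inequality over the cells gives
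\begin{align*}
\EE|h*(\mu-\mu^Q)(x)|^p\le C(1+\dist(x,\partial Q))^{-2},\qquad x\in Q.
\end{align*}
Let $\Delta_Q$ be the distance between $v$ and $\hat\mu_Q$. By Jensen's inequality, the mean of $\EE\Delta_Q$ over the blocks is at most $C\sigma+CH^{-1/p}$.

Choose a cube in the space of the vectors $v$ which contains all points within distance one of the moments of $\cG'$. Triangulate it with mesh at most $\sigma$. Assign to each vertex a member of $\cG'$ whose moments are nearest to it, up to $\sigma$. Interpolate linearly, and extend the map to all $v$ by clipping the coordinates to the cube. This defines a continuous piecewise affine map $\Phi$, with finitely many pieces, into the measures on a fixed finite subset of $Q$. Every such map is computed by a ReLU network \cite{ABMM}.

If $\mu_Q\in\cG'$ and $\Delta_Q\le1$, then $\Phi(v)$ is a convex combination of members of $\cG'$ whose moments are within $2\Delta_Q+3\sigma$ of $\hat\mu_Q$. By Theorem~\ref{thm:main}, the error on the block torus is at most $CH^d(\Delta_Q+\sigma)^\theta$. For $\Delta_Q>1$, the same bound follows from \eqref{eq:class}.

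A test function on the whole field of view becomes one on the block torus after it is cut off within distance one of $\partial Q$. By \eqref{eq:class} and the Cauchy--Schwarz inequality, members of $\cG'$ have at most $CH^{d-1/2}$ nodes in this layer. The case $\mu_Q\notin\cG'$ contributes at most $CH^d\,\PP(\mu_Q\notin\cG')^{1/2}$ in expectation. Summing over the blocks and using Jensen's inequality again, we obtain
\begin{align*}
N^{-d}\,\EE\|\tilde\mu-\mu\|_\flat\le C(\sigma+H^{-1/p})^\theta+CH^{-1/2}+C\,\PP(\mu_Q\notin\cG')^{1/2}.
\end{align*}
For $H$ large in terms of $\sigma$, this is at most $C\sigma^\theta$.
\end{proof}

\end{document}
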